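# Learning Routers and Experts Jointly: Dynamics of Softmax Gating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of experts must learn its router and its experts together, although each is useful only once the other is known. We analyze this joint training for two linear experts, Gaussian inputs in $\mathbb R^d$, and squared loss. Both experts start at the dense least-squares fit, and the router starts at a small random vector. Under a condition that holds whenever the difference of the true experts has stable rank above a constant, constant-step gradient descent recovers the model from $n=\widetilde O(d)$ samples. For softly routed data it converges linearly to squared error $\widetilde O(d/n)$. For hard-routed data the router norm grows as $s^{1/3}$ in training time $s$, and the risk is $\widetilde O(s^{-1/3}+d/n)$. The misrouting probability thus reaches the nonregular minimax rate $d/n$, up to logarithms, with no temperature schedule and no stopping rule. Some rank condition is necessary. When the expert difference is orthogonal to the routing direction, rank at least two gives success with high probability. At rank one a run succeeds with constant probability, but even population training has a constant probability of permanently exchanging the roles of router and expert.

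## 1 Introduction

A mixture of experts (MoE) predicts by letting a router divide the inputs among several models (Jacobs et al., 1991; Shazeer et al., 2017). Router and experts are normally trained together by gradient descent on one loss. The difficulty is circular: identical experts give the router no gradient, and an undecided router gives the experts no reason to differ. Makkuva et al. (2019) described the resulting poor local optima as a *gridlock*, and obtained consistent algorithms by estimating the experts separately from the router.

Subsequent guarantees use specially designed losses (Makkuva et al., 2020), clustered inputs (Chen et al., 2022; Kawata et al., 2025), a local analysis (Fruytier et al., 2025), or population gradients (Liao and Kyrillidis, 2025; Candocia et al., 2026). *Does ordinary joint gradient descent on a finite sample recover a softmax-gated mixture from an uninformed start, when the inputs carry no hint of the partition?* As far as we know, this has remained open even for two linear experts.

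We treat that case, allowing vector outputs as in an MoE layer. A softmax mixture of two matrices $W_+,W_-$ can be written

$$
f_\theta(x)=Ax+\tanh(w\cdot x)\,Bx,\qquad \theta=(A,B,w),\qquad W_\pm=A\pm B. \tag{1}
$$

The data may be routed softly, or by a hard rule that assigns each side of a hyperplane to one expert. The hard rule lies at infinity in the parameter space. Its hyperplane is estimable at rate $d/n$, much faster than the regular rate $\sqrt{d/n}$. To approach it, $\|w\|$ must diverge, and the router's gradient then comes from a shrinking fraction of the sample.

There are therefore two things to decide. (1) When does training break the symmetry between the experts in the right direction? (2) How much accuracy can a sharpening gate extract from a fixed sample? We obtain the following answers.

- **Recovery from nearly linearly many samples.** Joint gradient descent recovers soft and hard routers once $n\gtrsim d\log^4n$ (Theorem 3.1). It reuses one sample and needs no projection, pruning, or auxiliary loss.
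- **The nonregular rate without tuning a temperature.** For hard routing, the risk decays as $s^{-1/3}$ until it reaches $\widetilde O(d/n)$, and it stays at that level forever. The misrouting probability obeys the same upper bound.
- **A rank threshold for gridlock.** Suppose the expert difference is orthogonal to the routing direction, as in Makkuva et al. (2019). Then rank two suffices for success with high probability, while rank one admits failure with constant probability (Theorem 3.2). The scalar-output model always has rank one.

Section 2 defines the model and Section 3 states the main theorems. Sections 4 and 5 identify the accurate parameters and explain how training reaches them. Sections 6 and 7 cover earlier work and limitations. All proofs are in the appendices.

## 2 Problem and gated estimator

**Data.** Let $x\sim N(0,I_d)$, let $e$ be an unknown unit vector, and fix a sharpness $\rho\in(0,\infty]$. Write $x_1=e\cdot x$ and $\phi_*=\tanh(\rho x_1)$, interpreted as $\operatorname{sign}(x_1)$ when $\rho=\infty$. An unobserved sign $S$ with $\mathbb E[S\mid x]=\phi_*$ selects the expert:

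$$
y=(A_*+SB_*)x+\xi\in\mathbb R^m .
$$

The noise $\xi$ is centered Gaussian and independent of $(x,S)$, with any covariance of trace at most $\sigma^2$. We observe $n\ge\max\{m,3\}$ independent pairs $(x,y)$. The regression function is $f_*(x)=A_*x+\phi_*B_*x$, and the risk is $\mathcal R(\theta)=\mathbb E\|f_\theta(x)-f_*(x)\|^2$.

**Notation.** Unmarked norms are Euclidean, or Frobenius for matrices. For a vector $v\in\mathbb R^d$, write $v_\perp=v-(v\cdot e)e$. The symbols $P$ and $P_n$ denote population and sample averages. Put

$$
\beta=\|B_*\|>0,\qquad \varepsilon=\frac{d\log^4n}{n},\qquad \Lambda=1+\frac{d^2}{n}.
$$

Constants may depend on $\beta,\sigma,\rho$ and the number $\kappa$ below, but never on $d,m,n$ or $A_*$.

**Objective and optimization.** Training is full-batch gradient descent:

$$
\widehat L(\theta)=\tfrac12P_n\|f_\theta(x)-y\|^2,\qquad \theta_{t+1}=\theta_t-\gamma\nabla\widehat L(\theta_t).
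$$

If the softmax logits are $v_\pm\cdot x$ and $w=(v_+-v_-)/2$, this is exactly gradient descent on $(W_+,W_-,v_+,v_-)$ with step $2\gamma$. Exchanging the experts maps $(B,w)$ to $(-B,-w)$ and commutes with training.

**Initialization.** We take $\theta_0=(\widehat A,0,\alpha g)$. Here $\widehat A$ is the ordinary least-squares fit of $y$ on $x$, and $g\sim N(0,I_d)$ is independent of the sample. Both experts thus begin as copies of a trained dense model, as in upcycling (Komatsuzaki et al., 2023).

**Assumption 2.1 (Experts that differ in several directions).** Fix $\kappa\in(0,1)$. We have $\|B_*\|_{\rm op}\le(1-\kappa)\beta$ and $\|B_*e\|\le c_*$, where $c_*\in(0,\kappa\beta/2]$ is a sufficiently small constant.

If the stable rank $\beta^2/\|B_*\|_{\rm op}^2$ exceeds a constant, the assumption holds for every $e$. If $B_*e=0$, it holds for some $\kappa$ exactly when $B_*$ has rank at least two.

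## 3 Learned routing and regression

**Theorem 3.1 (Joint recovery).** *Under Assumption 2.1 there are constants $k,c,C$ with the following property. Let $\varepsilon\le c$, $0<\gamma\le c/\Lambda^2$, and $\alpha=n^{-k}$. With probability at least $1-C/n$ there is $t_0\le C\gamma^{-1}\log n$ such that, after possibly exchanging the experts, the following hold for all $t\ge t_0$, with $s=1+\gamma(t-t_0)$.*

*(a) If $\rho<\infty$ and $\theta_*=(A_*,B_*,\rho e)$, then $\|\theta_t-\theta_*\|^2\le C(\exp(-cs)+\varepsilon)$.*

*(b) If $\rho=\infty$, then*

$$
\|A_t-A_*\|^2+\|B_t-B_*\|^2+\angle(w_t,e)+\mathcal R(\theta_t)\le C\big(s^{-1/3}+\varepsilon\big). \tag{2}
$$

*Moreover, $\|w_t\|\asymp s^{1/3}$ and $\mathcal R(\theta_t)\asymp s^{-1/3}$ for $s\le c\varepsilon^{-3}$.*

The angle in (2) is not squared. It equals $\pi$ times the probability that the learned top-one router sends a fresh input to the wrong expert. With $\gamma\asymp\Lambda^{-2}$, the number of iterations is polynomial in $n$. For $n\ge d^2$ the step size can be a constant independent of $d$ and $n$.

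**Theorem 3.2 (Rank one).** *Suppose $B_*$ has rank one and $B_*e=0$. There are constants $k,c,C$ for which the following hold.*

*(a) Let $\varepsilon\log^4n\le c$, $0<\gamma\le c/(\Lambda^2\log n)$, and $\alpha=n^{-k}$. For all samples outside an event of probability $C/n$, the conclusions of Theorem 3.1 hold with probability at least $c$ over $g$.*

*(b) Let $\dot\theta=-\frac12\nabla\mathcal R(\theta)$ with $\theta(0)=(A_*,0,\alpha g)$. Then*

$$
\liminf_{\alpha\to0}\ \mathbb P\Big(\min_\pm\angle(w(t),\pm e)>\pi/4\text{ for all large }t\Big)\ge c .
$$

Since $A_*$ is the population least-squares fit, part (b) describes the infinite-data version of the same procedure. By part (a), among $O(\log(1/\delta))$ independent restarts, one succeeds with probability at least $1-\delta-C/n$.

## 4 From parameters to prediction risk

This section concerns hard routing. Measure the errors of the experts and the gate by

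$$
D(\theta)^2=\|A-A_*\|^2+\|B-B_*\|^2,\qquad \tau(w)=\angle(w,e)+\frac1{1+\|w\|},
$$

with $\angle(0,e)=\pi/2$. Let $\widehat{\mathcal E}=\widehat L-\frac12P_n\|\xi\|^2$ be the excess training loss. The sample event $\Omega$, defined in Appendix A, has probability at least $1-C/n$.

**Proposition 4.1 (Accuracy of a fixed gated estimator).** *Suppose $\rho=\infty$ and $\|B_*e\|\le\beta/2$. There is $c_0>0$ such that, throughout $\mathcal D=\{\theta:D(\theta)\le c_0\}$,*

$$
\mathcal R(\theta)\asymp D(\theta)^2+\tau(w). \tag{3}
$$

*On $\Omega$ we also have, throughout $\mathcal D$,*

$$
\tfrac14\mathcal R(\theta)-C\varepsilon\le\widehat{\mathcal E}(\theta)\le\mathcal R(\theta)+C\varepsilon. \tag{4}
$$

The set $\mathcal D$ places no restriction on $w$. Once the excess training loss is $O(\varepsilon)$, its monotonicity therefore preserves accuracy however the router later moves.

**A region of continued progress.** Write $R=w\cdot e$. For constants $K_0,R_0$ chosen in Proposition 5.3, define

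$$
\mathcal G=\Big\{\theta\in\mathcal D:\ R\ge R_0,\quad \widehat{\mathcal E}(\theta)\le K_0/R,\quad \|w_\perp\|^2+2\widehat{\mathcal E}(\theta)\le1\Big\}.
$$

In $\mathcal G$ the angular error is at most a constant times the width $1/R$ of the gate. It remains to show that training enters $\mathcal G$ and increases $R$ to order $1/\varepsilon$.

## 5 From training to parameter guarantees

### 5.1 Symmetry breaking and capture

If $B_*e=0$, the population flow preserves the plane $A=A_*$, $B=bB_*/\beta$, $w=Re$. On this plane the loss is, up to a constant,

$$
\ell(R,b)=\tfrac12\mathbb E\big(b\tanh(RZ)-\psi(Z)\big)^2,\qquad Z\sim N(0,1),
$$

with $\psi(z)=\beta\tanh(\rho z)$. A linear target $\psi$ describes the competing plane at rank one.

**Lemma 5.1 (Planar dynamics).** *Consider the gradient flow of $\ell$ from a point with $R,b>0$ and $\ell(R,b)<\ell(0,0)$.*

*(a) If $\psi(z)=\beta\tanh(\rho z)$ with $\rho<\infty$, then $(R,b)\to(\rho,\beta)$.*

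*(b) If $\psi=\beta\operatorname{sign}$, then $R\to\infty$. Along some sequence of times tending to infinity, $b\to\beta$ and $\limsup R\ell\le\beta^2$.*

*(c) If $\psi(z)=\lambda z$ with $\lambda>0$, then $\ell\to0$.*

Near its initialization, gradient descent performs a power iteration on the empirical Hessian. Under Assumption 2.1 the leading direction lies close to the plane above. The iterates then follow the planar flow for a bounded time.

**Proposition 5.2 (Capture).** *Under the hypotheses of Theorem 3.1 or Theorem 3.2(a), and with the probabilities stated there, the following holds for some $t_0\le C\gamma^{-1}\log n$, after possibly exchanging the experts. If $\rho=\infty$, then $\theta_{t_0}\in\mathcal G$ and $\|w_{t_0}\|\le C$. If $\rho<\infty$, then $\|\theta_{t_0}-\theta_*\|\le c_2$, with $c_2$ from Proposition 5.4.*

### 5.2 Finite samples and the narrowing gate

At scale $R$, about $n/R$ observations lie where the gate is unsaturated. They produce an outward drift of order $R^{-2}$ and a restoring force on $w_\perp$ of order $R^{-1}$. The sampling error *relative to each force* is of order $\sqrt{R\varepsilon}$, so both keep their signs until $R$ is of order $1/\varepsilon$.

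**Proposition 5.3 (Sharpening).** *Suppose $\rho=\infty$ and $\|B_*e\|\le\beta/2$. There are constants $K_0\ge16\beta^2$, $R_0\ge8K_0$, and $c_1>0$ such that the following holds on $\Omega$, for sufficiently small $\varepsilon$ and $\gamma\Lambda^2$. If $\theta_t\in\mathcal G$ and $R_t\le c_1/\varepsilon$, then*

$$
\theta_{t+1}\in\mathcal G,\qquad R_{t+1}-R_t\asymp\gamma/R_t^2 .
$$

*After any visit to $\mathcal G$, all iterates remain in $\mathcal D$ and $\widehat{\mathcal E}$ is nonincreasing.*

Combining a scale-dependent invariant region with gradient errors measured against the shrinking drift is a technique of Le et al. (2026), who applied it to a two-parameter attention model.

**Proposition 5.4 (Contraction for a soft router).** *Suppose $\rho<\infty$ and $\|B_*e\|\le\beta/2$. There is $c_2>0$ such that, on $\Omega$ and for sufficiently small $\varepsilon$ and $\gamma\Lambda^2$, the ball $\|\theta-\theta_*\|\le c_2$ is invariant. Within it,*

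$$
\|\theta_{t+1}-\theta_*\|^2\le(1-c\gamma)\|\theta_t-\theta_*\|^2+C\gamma\varepsilon .
$$

One obstacle affects every stage. With $\widetilde O(d)$ samples, third and fourth sample moments do not concentrate uniformly over directions. We use the saturation of the gate to trade excess powers of a free linear form for powers of the fixed coordinate $x_1$.

## 6 Related Work

**Algorithms for mixtures of experts.** Makkuva et al. (2019) recover the experts by a tensor method and then fit the router by EM. Makkuva et al. (2020) use a different loss for each part. Jordan and Xu (1995) and Fruytier et al. (2025) study local convergence of EM. For symmetric two-component mixed regression, where routing does not depend on the input, EM converges globally (Kwon et al., 2019).

**Joint training dynamics.** Chen et al. (2022) and Kawata et al. (2025) show that routers learn cluster structure in the inputs. Liao and Kyrillidis (2025) analyze population dynamics for an overparameterized soft-routed model, followed by pruning. Candocia et al. (2026) prove global convergence of gradient EM on the population likelihood of a Gaussian-gated mixture of linear experts. These works allow more experts. Our results concern a fixed sample of nearly linear size and unclustered inputs, and they include hard routing.

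**Estimation of gates and boundaries.** Nguyen et al. (2024) give rates for global least-squares minimizers over compact sets of softmax gates. Rastegar (2026) studies the soft-to-hard limit of the population objective. In two-regime regression, Seo and Linton (2007) smooth the boundary with a prescribed bandwidth, while Lee et al. (2021) use mixed-integer optimization. In Theorem 3.1 the bandwidth is an outcome of training.

**Small initialization and diverging parameters.** We use the known principle that small random initialization acts as a spectral method (Stöger and Soltanolkotabi, 2021). Liu et al. (2026) derive the time exponent $1/3$ for softmax models fitted to peaked distributions with cross-entropy. Le et al. (2026) obtain nonregular threshold estimation from diverging attention parameters during a finite training window.

## 7 Discussion

### 7.1 Minimax benchmark

Take $\rho=\infty$ and a matrix $B_*$ of large stable rank, so that every $e$ is allowed. If the experts are known, the data can be simulated from the pairs $(x,\operatorname{sign}(e\cdot x))$. Learning a homogeneous halfspace to error $\delta$ with constant confidence under a spherically symmetric distribution requires $\Omega(d/\delta)$ such pairs (Long, 1995). Hence no estimator has worst-case routing error $o(d/n)$.

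Even when $B_*$ and the signs $S$ are revealed, estimating $A_*$ is linear regression, with minimax squared error of order $\sigma^2d/n$. For fixed $\sigma>0$, the limiting errors in Theorem 3.1 are therefore optimal up to logarithms.

### 7.2 The exchange of router and expert

For small $w$, a scalar model computes approximately $(w\cdot x)(Bx)$, which is symmetric in its two factors. The quadratic part of the target $\operatorname{sign}(x_1)x_2$ is a multiple of $x_1x_2$. It does not reveal which coordinate should do the routing, and Appendix F shows that a loss barrier makes the wrong choice permanent. With several outputs, the quadratic parts are multiples of $x_1(B_*x)_j$. At rank two or more, $x_1$ is their only common factor.

**Scope and open questions.** Our analysis covers two linear experts without intercepts, Gaussian inputs, and the stated initialization. The failure result is proved for population gradient flow. We do not determine the behavior from random initialization when $B_*$ has low stable rank and $\|B_*e\|$ is large. More experts and nonlinear experts also remain open.

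# Supplementary Material

**Roadmap.** Appendix A gives the sample estimates, and Appendix B proves Proposition 4.1. Appendix C treats the final training phases and fixes their constants. Appendix D proves Lemma 5.1. Appendix E proves capture and assembles the positive results. Appendix F proves failure at rank one.

Throughout, $\varepsilon$ is sufficiently small and $\|B_*e\|\le\beta/2$. We write $\phi=\tanh(w\cdot x)$, and $\phi',\phi''$ for the derivatives of $\tanh$ at the same point. The same convention applies to $\phi_*$ and to $\bar\phi=\tanh(Rx_1)$. Put $B_\perp=B_*(I-ee^\top)$, so that $\|B_\perp\|\ge\beta/2$. The letters $a,a'$ denote unit vectors.

## A Empirical-Process Estimates

The variable $H=1+|x_1|+\|B_*x\|+\|\xi\|$ has bounded sub-Gaussian norm. Call a function $\chi(t,x,S,\xi)$, $t\in[-1,1]$, a *weight* if

$$
|\chi|\le CH^4,\qquad |\chi(t,\cdot)-\chi(t',\cdot)|\le CH^4|t-t'|^{1/2}.
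$$

Weights are evaluated at $t=\tanh(w\cdot x)$, with $w$ arbitrary.

**Lemma A.1.** *Fix finitely many weights $\chi$ and finitely many functions $V(x,S,\xi)\in\mathbb R^m$ with $\|V\|\le CH$. With probability at least $1-C/n$, the following hold for all $w,a,a'$ and all $M\in\mathbb R^{m\times d}$.*

*(a) If $F=\chi G$ with $G\in\{1,\ a\cdot x,\ (a\cdot x)(a'\cdot x)\}$, then $|P_nF-PF|\le C(\sqrt{\varepsilon P|F|}+\varepsilon)$.*

*(b) $|(P_n-P)[(a\cdot x)\,V\cdot Mx]|\le C\sqrt\varepsilon\|M\|$.*

*(c) $\|P_n[\xi x^\top]\|+\|P_n[\phi\,\xi x^\top]\|\le C\sqrt\varepsilon$.*

*(d) $\|\widehat A-A_*\|+\max_i\|(\widehat A-A_*)x^{(i)}\|\le C\sqrt\varepsilon$.*

*(e) $P_n(a\cdot x)^4\le C\Lambda$, and every sample point has $H^2\le C\log n$ and $\|x\|^2\le C(d+\log n)$.*

Let $\Omega$ be this event for the finite list of weights and functions used below. Singular value decompositions turn (a) into

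$$
P_n[\chi\|Mx\|^2]\le C\|M\|^2\Big(\sup_aP[\chi(a\cdot x)^2]+\varepsilon\Big)\quad\text{for }\chi\ge0, \tag{5}
$$

$$
|(P_n-P)[\chi\,Mx\cdot M'x]|\le C\sqrt\varepsilon\,\|M\|\|M'\|. \tag{6}
$$

In particular, $\widehat\Sigma=P_n[xx^\top]$ has spectrum in $[1/2,2]$, $P_nH^4\le C$, and $P_n[H^4\|Mx\|^2]\le C\|M\|^2$.

*Proof.* We use standard Gaussian concentration and Gaussian matrix bounds (Vershynin, 2018).

(e) The maxima follow from union bounds. For the design matrix $X$, Chevet's inequality gives $\mathbb E\sup_a\|Xa\|_4\le C(n^{1/4}+\sqrt d)$. This supremum is 1-Lipschitz in $X$, which gives the fourth-moment bound.

(a) By a union bound, every set $I$ of sample points satisfies $\|\sum_Ixx^\top\|_{\rm op}\le C_1(d+|I|\log n)$. Apply this to the set $I$ on which $(a\cdot x)^2>2C_1\log n$. It gives $\sum_I(a\cdot x)^2\le2C_1d$.

Form $\widetilde F$ by clipping each linear factor of $G$ at $\pm\sqrt{2C_1\log n}$ and multiplying by $\mathbf 1\{H^2\le C\log n\}$. For large enough constants,

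$$
P_n|F-\widetilde F|\le Cd\log^2n/n,\qquad P|F-\widetilde F|\le1/n,\qquad |\widetilde F|\le b_n:=C\log^3n .
$$

We use two results of Haussler (1992) for classes of $[0,b_n]$-valued functions. Let $\mathcal N(u)$ be the largest $L_1$ covering number at radius $u$ over all probability measures. First, pseudo-dimension at most $d$ implies $\mathcal N(u)\le(Cb_n/u)^{2d}$ for $u\le b_n$. Second, for $\vartheta\in(0,1)$ and $v>0$,

$$
\mathbb P\big(\exists h:\ |P_nh-Ph|>\vartheta(v+P_nh+Ph)\big)\le4\mathcal N(\vartheta v/8)\exp\!\big(-\vartheta^2vn/(16b_n)\big).
$$

Both $\tanh(w\cdot x)$ and the clipped factors are monotone functions of linear forms, so they have pseudo-dimension at most $d$. By the Hölder condition on $\chi$, the positive and negative parts of $\widetilde F$ therefore have $\mathcal N(u)\le n^{Cd}$ for $u\ge n^{-2}$.

Take $v=C\varepsilon/\vartheta^2$ and a union bound over dyadic $\vartheta\in[1/n,1/2]$. This gives $|P_nh-Ph|\le C\varepsilon/\vartheta+4\vartheta Ph$. Optimizing $\vartheta$ proves (a).

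(b) Apply matrix Bernstein (Tropp, 2012) to the $md\times d$ matrices $(V\otimes x)x^\top$, truncated to the pointwise bounds in (e). Truncation changes the mean by at most $1/n$. Each summand has norm at most $C(d+\log n)\sqrt{\log n}$. Both second-moment matrices have norm at most $Cd$, because $\mathbb E[\|x\|^2H^2\|Mx\|^2]\le Cd\|M\|^2$. Since $m\le n$, the deviation is at most

$$
C\sqrt{d\log n/n}+C(d+\log n)\log^{3/2}n/n\le C\sqrt\varepsilon .
$$

(c) Condition on the inputs. For fixed $t\in[-1,1]^n$, the Gaussian matrix $\sum_it_i\xi^{(i)}x^{(i)\top}$ has expected squared norm at most $Cnd$, and variance at most $Cn$ in each unit direction. For any constant $C'$, its norm is therefore $O(\sqrt{nd\log n})$ except with probability $n^{-C'd}$.

The vectors $(\tanh(w\cdot x^{(i)}))_i$ have an $\ell_\infty$ cover of radius $n^{-2}$ and size $n^{Cd}$. Indeed, their rounded values are constant on the faces of an arrangement of $O(n^3)$ hyperplanes in $w$. A union bound finishes the proof.

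(d) Put $\widetilde y=SB_*x+\xi$, so that $\widehat A-A_*=P_n[\widetilde yx^\top]\widehat\Sigma^{-1}$. Since $P[Sxx^\top]=0$, parts (a) and (c) bound its norm.

Next, $(\widehat A-A_*)x^{(i)}=\sum_j\Pi_{ij}\widetilde y^{(j)}$, where $\Pi=X(X^\top X)^{-1}X^\top$ satisfies $\sum_j\Pi_{ij}^2=\Pi_{ii}\le C(d+\log n)/n$. Multiply each pair $(x^{(j)},S^{(j)})$ by an independent random sign. This preserves the law of the sample and every $\widetilde y^{(j)}$, and it multiplies $\Pi_{ij}$ by the signs with indices $i$ and $j$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) bounds all $n$ sums by $C\sqrt{\Pi_{ii}}\log n\le C\sqrt\varepsilon$. ∎

**Lemma A.2 (Smoothness).** *On $\Omega$, if $\|A-A_*\|,\|B\|\le K$, then for every $w$ we have $\|\nabla\widehat L\|\le C_K\sqrt\Lambda$ and $\|\nabla^2\widehat L\|_{\rm op}\le C_K\Lambda$.*

*Proof.* For a direction $\Delta=(\Delta_A,\Delta_B,\Delta_w)$, put $\delta=\Delta_w\cdot x$. The first two derivatives of $f_\theta$ in this direction are

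$$
J_\theta=\Delta_Ax+\phi\Delta_Bx+\phi'\delta Bx,\qquad J^{(2)}_\theta=2\phi'\delta\Delta_Bx+\phi''\delta^2Bx. \tag{7}
$$

The corresponding derivatives of $\widehat L$ are $P_n[(f_\theta-y)\cdot J_\theta]$ and $P_n[\|J_\theta\|^2+(f_\theta-y)\cdot J_\theta^{(2)}]$. We have $\|f_\theta-y\|\le\|(A-A_*)x\|+\|Bx\|+H$. Jensen's inequality and (e) give $P_n\|Mx\|^4\le C\Lambda\|M\|^4$. Each term contains at most four such factors, so Hölder's inequality gives the Hessian bound. Cauchy–Schwarz gives the gradient bound. ∎

The factor $\Lambda$ can be nearly as large as $d$. The next expansion avoids it.

**Lemma A.3 (Expansion at an aligned router).** *Let $\bar\theta=(\bar A,\bar B,Re)$ with $|R|\le K$. Suppose $\|\bar Bx\|\le KH$ and $\|f_{\bar\theta}-y\|\le KH$ at all sample points. On $\Omega$, for every $\Delta$,*

$$
\big|\langle\nabla\widehat L(\bar\theta+\Delta)-\nabla\widehat L(\bar\theta),\Delta\rangle-\nabla^2\widehat L(\bar\theta)[\Delta,\Delta]\big|\le C_K(\|\Delta\|+\varepsilon)\|\Delta\|^2 .
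$$

*Proof.* Set $\theta=\bar\theta+\Delta$, $N=\|\Delta_Ax\|+\|\Delta_Bx\|+|\delta|$, and $\mu=\min\{1,|\delta|\}$. The derivatives of $\tanh$ are bounded, so

$$
|\phi-\bar\phi|+|\phi'-\bar\phi'|\le C\mu,\qquad |\phi-\bar\phi-\bar\phi'\delta|+|\phi'-\bar\phi'-\bar\phi''\delta|\le C\mu|\delta|.
$$

Saturation gives $\phi'|\delta|\le\phi'|w\cdot x|+|Rx_1|\le1+K|x_1|$, and hence $\phi'|\delta|\le C_KH\mu$. Now

$$
\begin{aligned}
f_\theta-f_{\bar\theta}-J_{\bar\theta}&=(\phi-\bar\phi)\Delta_Bx+(\phi-\bar\phi-\bar\phi'\delta)\bar Bx,\\
J_\theta-J_{\bar\theta}&=(\phi-\bar\phi+\phi'\delta)\Delta_Bx+(\phi'-\bar\phi')\delta\bar Bx .
\end{aligned}
$$

Both have norm at most $C_K\mu HN$. Also $\|J_{\bar\theta}\|\le C_KHN$ and $\|J_\theta-J_{\bar\theta}-J^{(2)}_{\bar\theta}\|\le C_K\mu HN^2$. The difference to be bounded equals

$$
P_n\big[(f_\theta-f_{\bar\theta})\cdot J_\theta-\|J_{\bar\theta}\|^2+(f_{\bar\theta}-y)\cdot(J_\theta-J_{\bar\theta}-J^{(2)}_{\bar\theta})\big],
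$$

so its absolute value is at most $C_KP_n[\mu H^2N^2]$. Since $\mu\le2|\tanh(\Delta_w\cdot x)|$, inequality (5) with $\chi=|t|H^2$ gives the claim. ∎

## B Risk and Training Loss

*Proof of Proposition 4.1.* Here $S=\operatorname{sign}(x_1)$. Write $D_A=A-A_*$, $D_B=B-B_*$, and $\tau=\tau(w)$. We have

$$
|\phi-S|\le2\exp(-2|w\cdot x|)+2\cdot\mathbf 1\{\operatorname{sign}(w\cdot x)\ne S\}.
$$

Integrate the first term along $w$, and the second in polar coordinates in the span of $w$ and $e$. This yields

$$
\mathbb E\big[|\phi-S|\,\|Mx\|^2\big]\le C\tau\|M\|^2,\qquad \mathbb E|\phi-S|\le C\tau. \tag{8}
$$

For a lower bound, write $w=Re+\|w_\perp\|a$ with $a\perp e$. The event $\{0<x_1\le\tau,\ a\cdot x\le-1\}$ has probability at least $c\tau$. On it $w\cdot x\le1$: this is clear if $R\le0$, and otherwise follows from $\tau\le(1+\|w_\perp\|)/R$. Thus $|\phi-S|\ge1-\tanh1$ there. Conditionally on the event, $x_\perp$ is independent of $x_1$ and has covariance at least $c(I-ee^\top)$. For $c_0\le\beta/4$ we conclude that

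$$
\mathbb E[(\phi-S)^2\|Bx\|^2]\ge c\tau\|B(I-ee^\top)\|^2\ge c\tau .
$$

The odd part of $f_\theta-f_*$ is $D_Ax$, and its even part is $SD_Bx+(\phi-S)Bx$. By (8),

$$
\mathcal R=\|D_A\|^2+\|D_B\|^2+\mathbb E[(\phi-S)^2\|Bx\|^2]+O(\tau\|D_B\|).
$$

Decreasing $c_0$ proves (3).

For (4), use

$$
f_\theta-f_*=(D_A+\phi D_B)x+(\phi-S)B_*x,\qquad \widehat{\mathcal E}=\tfrac12P_n\|f_\theta-f_*\|^2-P_n[\xi\cdot(f_\theta-f_*)].
$$

By (6) and Lemma A.1(c), the terms containing $D_A$ or $D_B$ deviate from their means by at most $C\sqrt\varepsilon D$. The remaining terms are multiples of $(\phi-S)^2\|B_*x\|^2$ and $(\phi-S)\,\xi\cdot B_*x$. By (8) and Lemma A.1(a), they deviate by at most $C(\sqrt{\varepsilon\tau}+\varepsilon)$. Hence $|\widehat{\mathcal E}-\mathcal R/2|\le C(\sqrt{\varepsilon\mathcal R}+\varepsilon)$, which implies (4). ∎

## C Sharpening and Contraction

A superscript $+$ denotes the value after one gradient step.

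### C.1 Proof of Proposition 5.3

The constant $K_0$ is chosen in Step 4 from Proposition 4.1 alone. We then take $R_0$ large and $c_1\le1$ small. Generic constants in this proof do not depend on these three choices.

**Step 1: an invariant sublevel set.** Suppose $\theta\in\mathcal D$ and $\widehat{\mathcal E}\le K_0/R_0$. For large $R_0$, (3) and (4) give $D\le c_0/2$. By Lemma A.2 the step has length at most $\min\{c_0/2,1/4\}$, so it stays in the convex set $\mathcal D$. Smoothness then gives

$$
\widehat{\mathcal E}^+\le\widehat{\mathcal E}-\tfrac\gamma2\|\nabla\widehat L\|^2. \tag{9}
$$

Induction proves the last assertion of the proposition.

From now on let $\theta\in\mathcal G$ and $R\le c_1/\varepsilon$. By (3) and (4),

$$
\|w_\perp\|\le2,\qquad \tau(w)\le3/R,\qquad D^2\le CK_0/R. \tag{10}
$$

**Step 2: population forces.** Put $z=w_\perp\cdot x$ and $Q_\perp=\|B_\perp x\|^2$. Conditionally on $x_\perp$, substitute $x_1=(u-z)/R$, where $u=w\cdot x$. This gives

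$$
P\big[\operatorname{sech}(u)H^2(1+(a\cdot x)^2)\big]\le C/R,\qquad P\big[\phi'|x_1|(a\cdot x)^2\big]\le C/R^2. \tag{11}
$$

Define the linear functional $\mathcal F(v)=P[(\phi-S)\|B_*x\|^2\phi'\,(v\cdot x)]$. As a function of $x_1$, the product of $\|B_*x\|^2$ and the Gaussian density has Lipschitz constant at most $C(1+Q_\perp)$. Replacing it by its value at $x_1=0$ gives

$$
\begin{aligned}
\mathcal F(Re)&=-\frac1{\sqrt{2\pi}R}\,\mathbb E\Big[Q_\perp\!\int|\tanh u-\operatorname{sign}(u-z)|\,|u-z|\operatorname{sech}^2u\,du\Big]+O(R^{-2}),\\
\mathcal F(w_\perp)&=\frac2{\sqrt{2\pi}R}\,\mathbb E[Q_\perp z\tanh z]+O(R^{-2}).
\end{aligned}
$$

The second line uses $\int(\tanh u-\operatorname{sign}(u-z))\operatorname{sech}^2u\,du=2\tanh z$.

The integral in the first line lies between $c$ and $C(1+|z|)$; for the lower bound, restrict it to $[-1,1]$. Also $\mathbb E[Q_\perp\mid z]\ge\|B_\perp\|^2$ whenever $|z|\ge\|w_\perp\|$. For large $R_0$, therefore,

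$$
-\mathcal F(Re)\asymp1/R,\qquad \mathcal F(w_\perp)\ge c/R\quad\text{if }\|w_\perp\|\ge1/2. \tag{12}
$$

**Step 3: relative sampling error.** We have $\nabla_w\widehat L\cdot v=P_n[(f_\theta-y)\cdot Bx\ \phi'\,(v\cdot x)]$. With $N=\|D_Ax\|+\|D_Bx\|$,

$$
(f_\theta-y)\cdot Bx=(\phi-S)\|B_*x\|^2-\xi\cdot B_*x+O(HN+N^2).
$$

Take $v\in\{w,w_\perp\}$. The functions $\phi'u=(1-\phi^2)\operatorname{artanh}\phi$ and $\operatorname{sech}u=(1-\phi^2)^{1/2}$ are bounded and $\frac12$-Hölder in $\phi$, and $\phi'|u|\le\operatorname{sech}u$. By Lemma A.1(a) and (11), the first two terms contribute $\mathcal F(v)+O(\sqrt{\varepsilon/R})$.

By Cauchy–Schwarz, (5), and (11), the term $HN$ contributes at most

$$
C\big(P_n[\operatorname{sech}(u)H^2(1+z^2)]\big)^{1/2}\big(P_n[\operatorname{sech}(u)N^2]\big)^{1/2}\le CD/R .
$$

For the term $N^2$, use $\phi'|v\cdot x|\le\operatorname{sech}u+R\phi'|x_1|$, which holds for both choices of $v$. Then (5) and (11) bound its contribution by $CD^2(1/R+R\varepsilon)$. Together with (10), these estimates give

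$$
R\,|\nabla_w\widehat L\cdot v-\mathcal F(v)|\le C\Big(\sqrt{c_1}+\sqrt{K_0/R_0}+K_0/R_0+K_0c_1\Big).
$$

Choose $R_0$ and $c_1$ to make the right side small compared with the constants in (12). Since $Re=w-w_\perp$, we obtain

$$
R^+-R\asymp\gamma/R^2,\qquad \nabla_w\widehat L\cdot w_\perp\ge0\quad\text{if }\|w_\perp\|\ge1/2. \tag{13}
$$

**Step 4: the boundaries of $\mathcal G$.** If $\|w_\perp\|\ge1/2$, then (13) gives $\|w_\perp^+\|^2\le\|w_\perp\|^2+\gamma^2\|\nabla\widehat L\|^2$. By (9), the sum $\|w_\perp\|^2+2\widehat{\mathcal E}$ does not increase. If $\|w_\perp\|<1/2$, its next value is at most $(3/4)^2+2K_0/R_0\le1$.

It remains to preserve $\widehat{\mathcal E}\le K_0/R$. Proposition 4.1 gives $\widehat{\mathcal E}(A_*,B_*,w)\le C_2/R$. Set $K_0=\max\{4C_2,16\beta^2,2\}$. If $\widehat{\mathcal E}\le K_0/(2R)$, the claim follows from (9) and $R^+\le2R$.

Otherwise $\varepsilon\le1/R\le\widehat{\mathcal E}$, so $D^2\le C\widehat{\mathcal E}$. Convexity in $(A,B)$ gives

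$$
\widehat{\mathcal E}/2\le\widehat{\mathcal E}(\theta)-\widehat{\mathcal E}(A_*,B_*,w)\le D\,\|\nabla\widehat L\|.
$$

Thus $\|\nabla\widehat L\|^2\ge c\widehat{\mathcal E}$. By (9) and (13),

$$
R^+\widehat{\mathcal E}^+\le(1+C\gamma/R_0^3)(1-c\gamma)K_0\le K_0
$$

for large $R_0$. ∎

### C.2 Proof of Proposition 5.4

We first show that $J=J_{\theta_*}$ from (7) satisfies $\mathbb E\|J\|^2\ge c\|\Delta\|^2$. Write $j=(\mathbb E\|J\|^2)^{1/2}$. The odd part of $J$ is $\Delta_Ax$, so $\|\Delta_A\|\le j$.

The component of $J$ of Hermite degree two in $x_\perp$ has squared norm at least $\mathbb E[\phi_*'^2]\,\|(\Delta_w)_\perp\|^2\|B_\perp\|^2$. Hence $\|(\Delta_w)_\perp\|\le Cj$. Delete the term containing $(\Delta_w)_\perp$, which changes the norm of $J$ by at most $Cj$. The part linear in $x_\perp$ of the remaining even function is

$$
\big(\phi_*\Delta_B+(\Delta_w\cdot e)\,x_1\phi_*'B_*\big)x_\perp .
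$$

The functions $\phi_*$ and $x_1\phi_*'$ are linearly independent, so $|\Delta_w\cdot e|\le Cj$. Finally, $\mathbb E[\phi_*^2xx^\top]\succeq cI$ gives $\|\Delta_B\|\le Cj$.

The residual $y-f_*=\xi+(S-\phi_*)B_*x$ has conditional mean zero. Lemma A.1(a,c) therefore gives $\|\nabla\widehat L(\theta_*)\|\le C\sqrt\varepsilon$. Parts (a) and (b) give

$$
\nabla^2\widehat L(\theta_*)[\Delta,\Delta]=\mathbb E\|J\|^2+O(\sqrt\varepsilon\|\Delta\|^2).
$$

Here (b) is applied to the cross terms, with $V$ equal to $\phi_*'B_*x$, $\phi_*\phi_*'B_*x$, and $\phi_*'(y-f_*)$.

Let $\Delta=\theta-\theta_*$ have norm at most a small constant $c_2$. Lemmas A.3 and A.2 yield

$$
\langle\nabla\widehat L(\theta),\Delta\rangle\ge c\|\Delta\|^2-C\varepsilon,\qquad \|\nabla\widehat L(\theta)\|\le C(\Lambda\|\Delta\|+\sqrt\varepsilon).
$$

Expanding $\|\Delta-\gamma\nabla\widehat L(\theta)\|^2$ proves the recursion. It implies invariance of the ball for small $\varepsilon$. ∎

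## D Planar Dynamics

*Proof of Lemma 5.1.* Let $\mathsf a(R)=\mathbb E\tanh^2(RZ)$ and $\mathsf c(R)=\mathbb E[\psi(Z)\tanh(RZ)]$. The flow is

$$
\dot b=\mathsf c-b\mathsf a,\qquad \dot R=b(\mathsf c'-b\mathsf a'/2).
$$

Because $\ell$ decreases and starts below $\ell(0,0)$, the coordinates stay positive, $b^2\mathsf a$ stays bounded, and $b\mathsf c$ stays bounded away from zero. Every finite limit point is a critical point with $R,b>0$. At such a point the function $q=\mathsf c'/\mathsf c-\mathsf a'/(2\mathsf a)$ vanishes.

To find the sign of $q$, weight the Gaussian measure on $(0,\infty)$ by $\tanh^2(Rz)$ and normalize. Under this measure, $q(R)$ is a positive multiple of the covariance between $\psi(z)/\tanh(Rz)$ and

$$
\partial_R\log\tanh(Rz)=\frac{2z}{\sinh(2Rz)} .
$$

The last function is strictly decreasing in $z$. Integrating it in $R$ shows that $\tanh(\rho z)/\tanh(Rz)$ is strictly decreasing in $z$ if $R<\rho$, and strictly increasing if $R>\rho$. The ratio $z/\tanh(Rz)$ is strictly increasing. Hence $q$ has the sign of $\rho-R$ in cases (a) and (b), and is negative in case (c).

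Set $\Phi(R)=\int_0^R2\mathsf a/\mathsf a'$, which is finite and tends to infinity with $R$. Direct differentiation gives

$$
\frac d{dt}\big(\Phi(R)-b^2/2\big)=\frac{2\mathsf a}{\mathsf a'}\,b\,\mathsf c\,q. \tag{14}
$$

(a) The coordinate $b$ is bounded whenever $R\ge\rho$. Thus $\Phi(R)-b^2/2$ is bounded at time zero and whenever $R=\rho$. By (14), it decreases while $R>\rho$, which bounds $R$. It increases while $R<\rho$, which bounds $b$. The bounded trajectory converges to its only possible limit point, $(\rho,\beta)$.

(b) By (14), $b^2/2\le\Phi(R)+C$. There are no finite limit points, so $R\to\infty$. Since $\int(\dot R^2+\dot b^2)\,dt<\infty$, we have $R=O(\sqrt t)$, and $t\dot b^2\to0$ along some sequence of times.

Both $1-\mathsf a$ and $\beta-\mathsf c$ are $O(1/R)$. Hence $b=(\mathsf c-\dot b)/\mathsf a$ satisfies $R(b-\beta)^2\to0$ along that sequence. The claim follows from

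$$
\ell\le(b-\beta)^2+4\beta^2\,\mathbb E\exp(-4R|Z|)\le(b-\beta)^2+\beta^2/R .
$$

(c) By (14), $\Phi(R)\le b^2/2+C$. As $b$ is bounded when $R\ge1$, the coordinate $R$ is bounded. There are no finite limit points, so $b\to\infty$ and then $R\to0$. Consequently $R\mathsf c'/\mathsf c\to1$, $R\mathsf a'/(2\mathsf a)\to1$, and $\mathsf c^2/\mathsf a\to\lambda^2$. Along a sequence with $\dot R\to0$, the identity

$$
R\dot R=b\mathsf c\Big(\frac{R\mathsf c'}{\mathsf c}-\frac{b\mathsf a}{\mathsf c}\cdot\frac{R\mathsf a'}{2\mathsf a}\Big)
$$

forces $b\mathsf a/\mathsf c\to1$. Thus $2\ell=\lambda^2-2b\mathsf c+b^2\mathsf a\to0$ along this sequence, and by monotonicity along the whole trajectory. ∎

For the linear target, $q<0$ says that $\mathsf c^2/\mathsf a$ is decreasing. Comparing with its limit at infinity gives, for every $\rho\in(0,\infty]$,

$$
(\mathbb E[x_1\phi_*])^2\ge\tfrac2\pi\,\mathbb E\phi_*^2. \tag{15}
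$$

## E Proof of Capture and Recovery

### E.1 Motion near the plane

Define

$$
U=B_\perp/\|B_\perp\|,\qquad \lambda=\beta\,\mathbb E[x_1\phi_*],\qquad \eta=\sqrt\varepsilon+\|B_*e\|,\qquad \omega=\sqrt\eta+\gamma\Lambda^2 .
$$

Then $Ue=0$, $\|Ux\|\le CH$, and $\|B_*-\beta U\|\le2\eta$. Under Assumption 2.1, $\|U\|_{\rm op}\le1-\kappa/2$.

The point $\theta_\circ=(\widehat A,0,0)$ is critical for $\widehat L$. Its negative Hessian is

$$
\mathcal H(\Delta_A,\Delta_B,\Delta_w)=(-\Delta_A\widehat\Sigma,\ \widehat T\Delta_w,\ \widehat T^*\Delta_B),\qquad \widehat Tv=P_n[(v\cdot x)(y-\widehat Ax)x^\top].
$$

By Lemma A.1(b,d), $\|\widehat T-T\|_{\rm op}\le C\eta$, where

$$
Tv=\beta\,\mathbb E[(v\cdot x)\phi_*Uxx^\top]=\lambda\big((v\cdot e)U+(Uv)e^\top\big). \tag{16}
$$

Since $T^*T=\lambda^2(ee^\top+U^\top U)$, the two largest singular values of $T$ are $\lambda$ and $\lambda\|U\|_{\rm op}$.

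Decompose $\theta=\bar\theta+\Delta$, where $\bar\theta=(\widehat A,bU,Re)$, $\Delta_B\perp U$, and $\Delta_w\perp e$. Let $r=\|(R,b)\|$, and let $\ell$ be the planar loss with $\psi(z)=\beta\tanh(\rho z)$. Near the origin, $\nabla\ell(R,b)=-\lambda(b,R)+O(r^3)$.

**Lemma E.1.** *On $\Omega$, if $\|\Delta\|\le r\le K$, one gradient step satisfies*

$$
\|(R^+,b^+)-(R,b)+\gamma\nabla\ell(R,b)\|\le C_K\gamma r(\sqrt\eta+\|\Delta\|), \tag{17}
$$

$$
\|\Delta^+\|^2\le\big(1+2\gamma\lambda\|U\|_{\rm op}+C_K\gamma r\big)\|\Delta\|^2+C_K\gamma\omega r^2. \tag{18}
$$

*Proof.* Implicit constants may depend on $K$.

*The gradient on the plane.* Let $E=\nabla\widehat L(\bar\theta)-(0,\partial_b\ell\,U,\partial_R\ell\,e)$. The residual $f_{\bar\theta}-y$ equals $(b\bar\phi-\beta S)Ux-\xi$, plus a function of $L_2(P_n)$ norm $O(\eta)$. The latter changes the gradient by $O(\eta)$, by Cauchy–Schwarz and (5). The former has expected gradient contribution exactly $(0,\partial_b\ell\,U,\partial_R\ell\,e)$, by parity and the independence of $x_\perp$ from $(x_1,S)$. Lemma A.1(a,c) thus gives $\|E\|=O(\eta)$.

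For small $r$, use instead

$$
\|\bar\phi\,bUx\|\le Cr^2H^2,\qquad |\bar\phi-Rx_1|\le r^2H^2,\qquad |1-\bar\phi'|\le rH .
$$

With the normal equations for $\widehat A$, these give $\n\nabla\widehat L(\bar\theta)=-\mathcal H(\bar\theta-\theta_\circ)+O(r^2)$. By (16), $\|E\|=O(\eta r+r^2)$. Taking the better of the two bounds,

$$
\|E\|=O(\sqrt\eta\,r). \tag{19}
$$

*Tangential change.* Use $N,\delta$ as in Lemma A.3 and set $N'=N+rH$. The derivatives of $f_\theta$ along $(0,U,0)$ and $(0,0,e)$ are $\phi Ux$ and $\phi'x_1Bx$. Both are $O(HN')$. Their changes from $\bar\theta$ to $\theta$ are, respectively,

$$
\delta Ux+O(HNN')\qquad\text{and}\qquad x_1\Delta_Bx+O(HNN').
$$

On the sample, we also have $f_\theta-f_{\bar\theta}=O(HN)$, $\|y-\widehat Ax\|\le2H$, and $f_{\bar\theta}-y=-(y-\widehat Ax)+O(rH)$.

The two tangential components of $\nabla\widehat L(\theta)-\nabla\widehat L(\bar\theta)$ are therefore $-\langle\widehat T\Delta_w,U\rangle$ and $-\langle\widehat Te,\Delta_B\rangle$, up to $O(P_n[H^2NN'])=O(r\|\Delta\|)$. Both inner products vanish when $\widehat T$ is replaced by $T$, so they are $O(\eta\|\Delta\|)$. Together with (19), this proves (17).

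*Normal change.* By (7), $J^{(2)}_{\bar\theta}=2\delta\Delta_Bx+O(rHN^2)$. Dropping the nonnegative term $P_n\|J_{\bar\theta}\|^2$ gives

$$
\nabla^2\widehat L(\bar\theta)[\Delta,\Delta]\ge-2\langle\widehat T\Delta_w,\Delta_B\rangle-O(r)\|\Delta\|^2\ge-\big(\lambda\|U\|_{\rm op}+O(\eta+r)\big)\|\Delta\|^2 .
$$

Lemma A.3 and (19) now give

$$
\langle\nabla\widehat L(\theta),\Delta\rangle\ge-\big(\lambda\|U\|_{\rm op}+O(r)\big)\|\Delta\|^2-O(\sqrt\eta\,r^2).
$$

Finally, $\|\nabla\widehat L(\theta)\|=O(\Lambda r)$ by Lemma A.2, since $\theta_\circ$ is critical. Expanding $\|\Delta^+\|^2$ proves (18). ∎

### E.2 Proof of Proposition 5.2

We choose the exponent $k$ in Step 1 and a small radius $h_0$ in Step 2. A tolerance $\zeta$ is then fixed by Step 3. Last, we take $c_*$ and the constant $c$ in the theorems small in terms of these choices. Work on $\Omega$.

**Step 1: power iteration.** Let $z_t=\theta_t-\theta_\circ$. For $\|z\|\le1$, Lemma A.1(e) bounds the third derivatives of $\widehat L$ by $Cn^{5/2}$. Hence

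$$
\|\nabla\widehat L(\theta_\circ+z)+\mathcal Hz\|\le n^3\|z\|^2 .
$$

Let $\widehat\lambda=\lambda+O(\eta)$ be the top eigenvalue of $\mathcal H$, and put $m_t=(1+\gamma\widehat\lambda)^t\|z_0\|$. Except with probability $C/n$, we have $1/n\le\|g\|\le\sqrt n$. Let $t_1$ be the first time with $m_t\ge n^{-6}$. For large $k$, it satisfies $\gamma t_1\asymp k\log n$.

Induction gives $\|z_t\|\le2m_t$ for $t\le t_1$, because

$$
\|z_t-(I+\gamma\mathcal H)^tz_0\|\le4\gamma n^3\sum_{j<t}(1+\gamma\widehat\lambda)^{t-1-j}m_j^2\le Cn^3m_t^2\le Cn^{-3}m_t. \tag{20}
$$

Set $\nu=(0,U,e)/\sqrt2$. We claim that, with the required probability and after possibly exchanging the experts,

$$
z_{t_1}=h\nu+z',\qquad z'\perp\nu,\qquad \|z'\|\le\zeta h,\qquad n^{-8}\le h\le n^{-5}. \tag{21}
$$

*Under Assumption 2.1,* the top eigenvalue of $\mathcal H$ is separated by a constant gap. By (16) and the Davis–Kahan theorem, its unit eigenvector $\widehat\nu$ can be chosen within $C\eta$ of $\nu$. Except with probability $C/n$, we have $|\langle z_0,\widehat\nu\rangle|\ge\alpha/n$.

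The leading component of $(I+\gamma\mathcal H)^{t_1}z_0$ then has size at least $n^{-3/2}m_{t_1}$. For large $k$, the other components have total size at most $n^{-3}m_{t_1}$. With (20), this proves (21).

*At rank one,* write $U=pa^\top$ with unit vectors $p$ and $a\perp e$, and set $\nu'=(0,pe^\top,a)/\sqrt2$. Two eigenvalues of $\mathcal H$ are $\lambda+O(\eta)$, and the others are at most $C\eta$. The projection $\widehat\Pi$ onto the leading pair is within $C\eta$ of the projection onto $\operatorname{span}(\nu,\nu')$. The two growth factors at time $t_1$ have ratio $1+O(\eta\log n)$.

The inner products of $\widehat\Pi z_0/\alpha$ with $\nu$ and $\nu'$ are $g\cdot e/\sqrt2$ and $g\cdot a/\sqrt2$, up to centered Gaussian errors of variance $O(\eta^2)$. With probability at least $c\zeta$, we have $g\cdot e\ge2$, $|g\cdot a|\le\zeta/2$, and both errors at most $\sqrt\eta$. The remaining components are negligible as before, so (21) holds on this event.

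**Step 2: growth inside a cone.** Put $h=(R+b)/\sqrt2$, $h_-=(R-b)/\sqrt2$, and $q=\|\Delta\|^2/h^2$. While $|h_-|\le h/2$, $q\le1$, and $h\le h_0$, Lemma E.1 gives

$$
\begin{aligned}
h^+&=(1+\gamma\lambda)h+O(\gamma h(h+\sqrt\eta)),\\
h_-^+&=(1-\gamma\lambda)h_-+O(\gamma h(h+\sqrt\eta)),\\
q^+&\le\big(1-2\gamma\lambda(1-\|U\|_{\rm op})+C\gamma h\big)q+C\gamma\omega .
\end{aligned}
$$

For small $h_0$ and $\eta$, the inequality $|h_-|\le h/2$ is preserved, and $h^+\ge(1+\gamma\lambda/2)h$. The phase thus lasts at most $C\gamma^{-1}\log n$ steps, and $\gamma\sum_th_t\le C$. Unrolling the last recursion gives

$$
q\le C\Big(\zeta^2+\omega\min\big\{(1-\|U\|_{\rm op})^{-1},\ \log n\big\}\Big)\le C\zeta^2
$$

under either set of hypotheses. For small $\zeta$, the condition $q\le1$ never fails. At some time $t_2\le C\gamma^{-1}\log n$ we therefore have $\|\Delta\|\le C\zeta h_0$ and

$$
(R,b)\in\mathcal K=\{h_0\le h\le2h_0,\ |h_-|\le h/2\}.
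$$

For small $h_0$, every point of $\mathcal K$ satisfies the hypotheses of Lemma 5.1, because $\ell-\ell(0,0)=-\lambda Rb+O(r^4)$.

**Step 3: tracking for a bounded time.** Define the open planar set

$$
\mathcal O=\begin{cases}\{R>R_0,\ |b-\beta|<c_0/2,\ R\ell<2\beta^2\},&\rho=\infty,\\ \{\|(R,b)-(\rho,\beta)\|<c_2/2\},&\rho<\infty.\end{cases}
$$

By Lemma 5.1, every planar solution from $\mathcal K$ visits $\mathcal O$. By compactness there are constants $t_*,r_*>0$ such that each solution, at some time at most $t_*$, has its $r_*$-neighborhood inside $\mathcal O$. Up to time $t_*+1$, these solutions lie in a fixed annulus $2/K\le r\le K/2$. None of these constants depends on $\zeta$.

On this time interval, (18) gives $\|\Delta_t\|^2\le C(\zeta^2+\omega)$. Inequality (17) is then an Euler scheme for the planar flow, with field error $O(\zeta+\sqrt\omega)$. By the discrete Gronwall inequality, $(R_t,b_t)$ stays within $C(\zeta+\sqrt\omega)$ of the planar solution. For small $\zeta$ and $\omega$, these bounds preserve the hypotheses of Lemma E.1 by induction. They also produce an index $t_0\le t_2+C/\gamma$ with $(R_{t_0},b_{t_0})\in\mathcal O$.

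If $\rho<\infty$, then $\|\theta_{t_0}-\theta_*\|\le c_2/2+\|\Delta_{t_0}\|+C\eta\le c_2$. If $\rho=\infty$, the same estimate for the experts gives $\theta_{t_0}\in\mathcal D$. Then (4) gives

$$
\widehat{\mathcal E}(\theta_{t_0})\le\mathcal R(\theta_{t_0})+C\varepsilon\le4\ell(R_{t_0},b_{t_0})+C(\zeta^2+\omega)\le K_0/R_{t_0},
$$

using $R_{t_0}\le K$ and $K_0\ge16\beta^2$. Since $\|(w_{t_0})_\perp\|\le\|\Delta_{t_0}\|\le1/2$ and $R_0\ge8K_0$, the iterate lies in $\mathcal G$. ∎

### E.3 Assembly of Theorems 3.1 and 3.2(a)

Take $t_0$ from Proposition 5.2. If $\rho<\infty$, iterate Proposition 5.4.

If $\rho=\infty$, Proposition 5.3 keeps the iterates in $\mathcal G$ up to and including the first time $t_3$ with $R_{t_3}>c_1/\varepsilon$. Before then, $R_{t+1}^3-R_t^3\asymp\gamma$. Hence $\|w_t\|\asymp R_t\asymp s^{1/3}$, and $\gamma(t_3-t_0)\asymp\varepsilon^{-3}$. By (3), (4), and the definition of $\mathcal G$, we have $\mathcal R(\theta_t)\asymp1/R_t$ on this interval.

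For all $t\ge t_3$, the iterates remain in $\mathcal D$ and $\widehat{\mathcal E}(\theta_t)\le K_0/R_{t_3}\le C\varepsilon$. Proposition 4.1 gives (2) in both ranges. ∎

## F Failure at Rank One

*Proof of Theorem 3.2(b).* By parity, $A(t)=A_*$. The columns of $B(t)$ stay in the range of $B_*$, so we may take the output to be scalar. After a rotation, the function to be fitted by $\phi Bx$ is $F_*=\beta\phi_*x_2$. The gain

$$
\Gamma(B,w)=\mathbb EF_*^2-\mathbb E(\phi Bx-F_*)^2
$$

is nondecreasing along the flow.

**Step 1: a barrier at $45^\circ$.** We show that $\Gamma\le\frac12\mathbb EF_*^2$ whenever $w_1^2=\|w\|^2/2$. This is immediate if $w=0$. Otherwise put $v=w/\|w\|$ and $u=v\cdot x$. The function $\phi Bx$ belongs to the subspace of functions that, conditionally on $u$, are affine in $x$. Hence $\Gamma\le\mathbb E(\Pi_vF_*)^2$, where $\Pi_v$ projects onto that subspace. Gaussian integration by parts gives

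$$
\mathbb E(\Pi_vF)^2=\mathbb E\big(\mathbb E[F\mid u]\big)^2+\mathbb E\big\|(I-vv^\top)\,\mathbb E[\nabla F\mid u]\big\|^2 .
$$

For the orthonormal Hermite polynomials $\mathrm h_j$ and $F_j=\mathrm h_j(x_1)x_2$, we have

$$
\mathbb E[F_j\mid u]=\sqrt{j+1}\,v_1^jv_2\,\mathrm h_{j+1}(u),\qquad \mathbb E[\nabla F_j\mid u]=(jv_1^{j-1}v_2\,e_1+v_1^j\,e_2)\,\mathrm h_j(u).
$$

Since $v_1^2=1/2$ and $v_2^2\le1/2$, it follows for every $j\ge1$ that

$$
\mathbb E(\Pi_vF_j)^2=2^{-j}\big(1+j(j-1)v_2^2\big)\le2^{-j}\Big(1+\binom j2\Big)\le\frac12 .
$$

The projections have different Hermite degrees for different $j$, so they are orthogonal. Expanding the odd function $\phi_*$ proves the barrier bound. The open set

$$
\mathcal T=\big\{\Gamma>\tfrac12\mathbb EF_*^2,\ \ w_1^2<\|w\|^2/2\big\}
$$

is therefore forward invariant.

**Step 2: the exchanged plane enters $\mathcal T$.** The loss is invariant under reflecting any coordinate beyond the second. It is also invariant under reflecting the first coordinate and then negating $B$. The common fixed space of these maps is the plane $B=be_1^\top$, $w=Re_2$, which the flow therefore preserves.

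On this plane, $\Gamma=\lambda^2-2\ell(R,b)$, where $\ell$ has target $\psi(z)=\lambda z$ and $\lambda=\beta\,\mathbb E[x_1\phi_*]$. For starting points with $R,b,\Gamma>0$, Lemma 5.1(c) and (15) give

$$
\Gamma\to\lambda^2\ge\tfrac2\pi\mathbb EF_*^2>\tfrac12\mathbb EF_*^2 .
$$

Fix a small $h_0$, and let $\mathcal K'$ be the closed disk of radius $h_0/8$ about $(h_0/2,h_0/2)$ in this plane. Every trajectory from $\mathcal K'$ enters $\mathcal T$. On bounded sets, the first three derivatives of the population loss have bounds independent of $d$. By compactness and Gronwall's inequality, there is a constant $r_*>0$ such that every trajectory starting within $r_*$ of $\mathcal K'$ enters $\mathcal T$.

**Step 3: reaching that neighborhood.** Write $z=(B,w)$. Near zero, the flow is $\dot z=\mathcal H_0z+G(z)$, where

$$
G(0)=0,\qquad \|G(z)-G(z')\|\le C(\|z\|+\|z'\|)\|z-z'\|.
$$

By (16), the symmetric map $\mathcal H_0$ has eigenvalues in $\{\lambda,0,-\lambda\}$. Its leading eigenspace is spanned by $\nu=(e_2^\top,e_1)/\sqrt2$ and $\nu'=(e_1^\top,e_2)/\sqrt2$.

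Fix $g$ with $g_2>0$ and $|g_1|\le\zeta g_2$, where $\zeta\le1/2$. Let $z$ start from $(0,\alpha g)$, and let $z'$ start from $(0,\alpha g_2e_2)$ in the exchanged plane. Define times $t',t''$ by $\alpha g_2\exp(\lambda t')=\sqrt\alpha$ and $\alpha g_2\exp(\lambda t'')=h_0$. As $\alpha\to0$, variation of constants gives

$$
z(t')=\sqrt{\alpha/2}\,\big(\nu'+(g_1/g_2)\nu\big)+O_g(\alpha),\qquad z'(t')=\sqrt{\alpha/2}\,\nu'+O_g(\alpha).
$$

For small $h_0$, both solutions have norm at most $2\sqrt\alpha\exp(\lambda(t-t'))$ on $[t',t'']$. The time integrals of their norms are therefore $O(h_0)$. Variation of constants and Gronwall's inequality give

$$
z'(t'')=h_0\nu'/\sqrt2+O(h_0^2)+o(1)\in\mathcal K',\qquad \|z(t'')-z'(t'')\|\le C\zeta h_0+o(1).
$$

Choose the constant $\zeta$ so that $C\zeta h_0<r_*$. For each such $g$ and all sufficiently small $\alpha$, the flow enters $\mathcal T$ and never leaves it. These vectors $g$ have probability $\arctan(\zeta)/\pi$, so Fatou's lemma completes the proof. ∎
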